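# Training support vector machines to high accuracy in smoothed nearly quadratic time

Claude

*Autonomous unpublished manuscript*

**Abstract** Stochastic solvers such as Pegasos train a support vector machine (SVM) in time polynomial in $1/\epsilon$. Solvers with a worst-case logarithmic dependence on $1/\epsilon$ pay for a matrix inversion. We show that a small random perturbation of the loss removes both costs. The kernel matrix and labels are arbitrary and are not perturbed. The target margins receive noise of scale $\sigma$, and a random $\sigma$-fraction of the $m$ examples receive random weights. For a bounded kernel, regularization parameter $\lambda$ and no bias term, our algorithm finds an $\epsilon$-accurate solution of the perturbed problem with probability $1-\delta$ in
$$m^2\cdot\mathrm{poly}\big(1/(\lambda m),\,1/\sigma,\,1/\delta,\,\log(m/\epsilon)\big)$$
arithmetic operations. When $\lambda$ is of order $1/m$ and $\sigma,\delta$ are fixed, this is nearly linear in the size of the kernel matrix, and the exponent 2 is optimal for black-box kernels. For a linear kernel with $d$ non-zero features per example, $m^2$ can be replaced by $d\,m^{5/4}$, in any dimension. The analysis shows that the support vectors on the margin form a conditional determinantal process, and that this confines ill-conditioning to few coordinates.

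**Keywords** SVM · Smoothed analysis · Coordinate descent · Determinantal point processes

## 1 Introduction

Given examples $(\mathbf x_i,y_i)_{i=1}^m$ with $y_i\in\{\pm1\}$, and a kernel $K(\mathbf x,\mathbf x')=\langle\phi(\mathbf x),\phi(\mathbf x')\rangle$ with $K(\mathbf x,\mathbf x)\le1$, we consider minimizing

$$f(\mathbf w)=\frac\lambda2\|\mathbf w\|^2+\frac1m\sum_{i=1}^m c_i\max\{0,\;b_i-y_i\langle\mathbf w,\phi(\mathbf x_i)\rangle\}.\tag{1}$$

The usual SVM has target margins $b_i=1$ and weights $c_i=1$. A solution is $\epsilon$-accurate if its value is within $\epsilon$ of the minimum. We write $C=1/(\lambda m)$.

Shalev-Shwartz, Singer, Srebro and Cotter [20] showed that Pegasos solves the kernel problem in time $\tilde O(Cm^2/\epsilon)$. Their kernel experiments all have $C\approx1$, so a rough solution costs about as much as forming the kernel matrix. On two of their data sets, however, good prediction required very accurate optimization, and the stochastic methods fell far behind. Can a highly accurate solution also be had for the cost of forming the matrix?

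With arbitrary targets, a worst-case answer would give a nearly quadratic solver for ill-conditioned linear systems (Sect. 4). We answer the question in the following smoothed model. An adversary picks the examples, the labels, the kernel and nominal targets $\bar b_i\in[-m,m]$. For some $\sigma\in(0,1)$, the following are then drawn independently:

* $b_i=\bar b_i+\sigma\xi_i$, where $\xi_i$ is a standard Laplace or logistic variable;
* $c_i=1$ with probability $1-\sigma$, and otherwise $c_i$ is uniform on $(0,1)$.

At any fixed $\mathbf w$, this changes the objective by $O(\sigma(1+f(\mathbf w)))$ in expectation. The kernel matrix is untouched and may be singular. For $m\ge2$ and $\epsilon,\delta\in(0,1)$, let
$$\kappa=10+C+1/\sigma+1/\delta+\log_2(m/\epsilon).$$

**Theorem 1** *There is a randomized algorithm that, given the perturbed problem and $\sigma,\delta,\epsilon$, finds an $\epsilon$-accurate solution of that problem with probability at least $1-\delta$ over the perturbation and its own randomness. It uses*

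*(a) at most $m^2$ kernel evaluations and $m^2\kappa^{O(1)}$ arithmetic operations, for any kernel with $K(\mathbf x,\mathbf x)\le1$;*

*(b) $d\,m^{5/4}\kappa^{O(1)}$ arithmetic operations, if the kernel is linear and each example has at most $d$ non-zero features.*

Operations are on real numbers. Fast matrix multiplication is not used. The exponent of $\kappa$ is an absolute constant that we have not tried to make small.

The perturbation does not make the problem well conditioned. If the data consist of $m/2$ mutually orthogonal pairs of points at squared distance $1/m$, both points of some pair can lie on the margin with constant probability. We prove instead that ill-conditioning is *localized*. Up to factors of $\kappa^{O(1)}$, for every $k$ there are $k$ coordinates outside which the dual objective grows with modulus $(k/m)^4$. A pass over $k$ coordinates costs $k^2$, and an accelerated method needs $(m/k)^2$ passes at this modulus. Each scale therefore costs $m^2$.

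Earlier work falls into the following groups.

**Stochastic methods** Pegasos [20] and stochastic dual coordinate ascent [12, 21] have runtime proportional to $1/\epsilon$ for the hinge loss. Acceleration [22] gives $\tilde O(m^2(1+\sqrt{C/\epsilon}))$ for kernels and $\tilde O(dm(1+\sqrt{C/\epsilon}))$ for sparse linear problems. The refined analysis in [21] is the closest to ours in spirit. It improves the dependence on $\epsilon$ when few examples lie near the hinge.

**Interior point methods** These depend logarithmically on $1/\epsilon$. For a general kernel matrix, the fastest versions [11, 14] have bounds no smaller than $m^\omega$, the cost of matrix multiplication. It is known that $\omega<2.372$ [1], and $\omega\le9/4$ has recently been announced [17]. Better bounds require structure such as low rank [11].

**Decomposition methods** Methods such as SMO [18] update a few dual variables at a time. Dual coordinate descent converges linearly [24], but at a rate governed by a data-dependent error-bound constant. See [10] for recent work on its global rates.

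**Smoothed analysis** The framework is due to Spielman and Teng [23]. Smoothed bounds on the condition numbers of linear programs [8] perturb the constraint matrix. Beier and Vöcking [3] allow only the objective to be perturbed, and Bach et al. [2] analyze the simplex method with perturbed bounds. These works establish polynomial runtimes. To our knowledge, no nearly quadratic bound for accurate SVM training with a general kernel was known in a smoothed model.

## 2 The algorithm

We write $a\lesssim b$ for $a\le\kappa^{O(1)}b$, and use the same symbol for the semidefinite order. For a set $V$, $M_V$ is the principal submatrix of $M$, and $I_V$ is the diagonal projection onto $V$. We write $\|u\|_M^2=u^\top Mu$.

### 2.1 The outer loop

Let $L_{ij}=Cy_iy_jK(\mathbf x_i,\mathbf x_j)$ and $\mathbf w(\alpha)=C\sum_i\alpha_iy_i\phi(\mathbf x_i)$. For $\mu\in(0,1]$ put $A=L+\mu I$, and let $\alpha^\mu$ minimize the regularized dual objective

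$$g_\mu(\alpha)=\tfrac12\alpha^\top A\alpha-\langle b,\alpha\rangle\qquad\text{over the box }0\le\alpha\le c .\tag{2}$$

A *state* is a pair $(\alpha,v)$, with $\alpha$ in the box, such that the vector $n=A\alpha-b-v$ satisfies

$$n_i>0\Rightarrow\alpha_i=0,\qquad n_i<0\Rightarrow\alpha_i=c_i.\tag{3}$$

Thus $\alpha$ is the exact solution for the targets $b+v$. The *error* of the state is
$$\mathcal E=\langle v,\alpha-\alpha^\mu\rangle+\|v\|^2 .$$
The algorithm keeps the error below $R^2=Q_0m\mu^2$, where $Q_0$ is a fixed power of $\kappa$. With each state it associates the matrix

$$H=A+\operatorname{diag}\big(\psi(|n_i|)\big),\qquad \psi(t)=t+t^2/R^2.\tag{4}$$

Let $\chi(t)=t^2\max\{t^2,m^{-1/2}\}$. A diagonal matrix $D\preceq I$ is *$Q$-graded* if its $i$-th smallest entry is at least $\chi(i/m)/Q$ for every $i$. We call it *graded* if $Q\lesssim1$. The algorithm, shown in Fig. 1, halves $\mu$ repeatedly and takes proximal steps in a graded metric.

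> **Fig. 1** The graded proximal method
>
> INPUT: $L,b,c,\sigma,\delta,\epsilon$
>
> INITIALIZE: Set $\mu=1$ and $\eta=(\epsilon/4)^4$. Find a state with $\mathcal E\le\eta$ (Sect. 2.2).
>
> WHILE $\mu>\epsilon/2$:
> 1. Set $\mu\leftarrow\mu/2$, and then $v\leftarrow v-\mu\alpha$.
> 2. Repeat $\lceil\log_2(3R^2/\eta)\rceil$ times:
>    * Find a graded $D\preceq H$ (Sect. 2.3).
>    * Minimize $g_\mu(\cdot)+\frac18\|\cdot-\alpha\|_D^2$ over the box, obtaining $\alpha^+$ with residual $\|e\|\le\eta/(6\sqrt m)$ (Sect. 2.2).
>    * Set $v\leftarrow\frac14D(\alpha-\alpha^+)+e$, and then $\alpha\leftarrow\alpha^+$.
>
> OUTPUT: $\mathbf w(\alpha)$

### 2.2 Minimizing a graded quadratic

Let $q$ be a quadratic on a possibly unbounded box. Suppose that its Hessian $M$ dominates a known graded $D$, and that $M_{ii}\le\nu$ with $1\le\nu\lesssim1$. We use accelerated coordinate descent with non-uniform sampling, in the form of [9, 19]. Put
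$$S=\sum_iD_{ii}^{-1/2},\qquad \pi_i=D_{ii}^{-1/2}/S,\qquad\beta=1/(S\sqrt\nu).$$
An *epoch* starts from a feasible $x=s$ and makes a number of steps drawn uniformly from $\{0,\dots,\lceil4/\beta\rceil-1\}$. A step draws $i\sim\pi$ and sets

$$\tilde x=(1-\beta)x+\beta s,\qquad s_i^+=\operatorname{clip}\Big(s_i-\frac{\beta\,\nabla_iq(\tilde x)}{\pi_iD_{ii}}\Big),\qquad x^+=\tilde x+\frac\beta{\pi_i}(s^+-s).\tag{5}$$

Here clip is projection onto the $i$-th side of the box, and the other entries of $s$ are unchanged.

After the last epoch we make one projected gradient step $x\to x'$ with step size $1/\ell$, where $\ell=m\nu$. The *residual* is $e=\nabla q(x')-\nabla q(x)-\ell(x'-x)$. The vector $\nabla q(x')-e$ has the sign pattern of Eq. 3 at $x'$, and

$$\|e\|\le\ell\|x'-x\|\le\sqrt{2\ell\,(q(x)-\min q)}.\tag{6}$$

### 2.3 Finding a graded metric

Graded matrices are assembled from exceptional sets. Suppose that $M\gtrsim\chi(1/m)I$, and that for each power of two $k\le m$ there is a set $B_k$ with

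$$|B_k|\lesssim k,\qquad M\gtrsim\chi(k/m)\,I_{[m]\setminus B_k}.\tag{7}$$

Average these diagonal lower bounds, each scaled to be at most $I$. The result is a graded matrix below $M$. Indeed, its $i$-th smallest entry is $\gtrsim\chi(k/m)$ whenever $|B_k|<i$. Either such a $k\gtrsim i$ exists, or $i\lesssim1$ and the first bound applies.

We compute $B_k$ by filtering, as in robust statistics [7]. Let $\ell_0=\lceil\log_2m\rceil+1$ and start with $V=[m]$. In each of $O(\kappa^2)$ rounds, estimate the diagonal of $((M^{-1})_V)^{2\ell_0}$ by random projections, and move the $k$ indices with the largest estimates from $V$ to $B_k$.

Filtering needs a solver for $M$. We therefore process $M=H+tI$ for $t=1,\frac12,\frac14,\dots$ until $t\le\mu$. The metric found for one value of $t$ supplies the solver for the next.

## 3 Analysis

An event is called *likely* if it fails with probability at most $\kappa^{-5}$. By Markov's inequality, a non-negative variable is likely to be $\lesssim$ its mean.

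### 3.1 The law of the support vectors

For a positive definite $N$, write $F\sim\mathrm{DPP}(N)$ if the random set $F$ has probability proportional to $\det N_F$. We use two standard facts [13].

* Conditioning on $i\in F$ replaces $N$ by its Schur complement with respect to $i$. Conditioning on $i\notin F$ deletes row and column $i$.
* For every set $T$, $\mathbb P[T\subseteq F]=\det\big(N(I+N)^{-1}\big)_T$.

We also use an identity from [16], which follows by differentiating $\sum_F\det(N+tuu^\top)_F=\det(I+N+tuu^\top)$ at $t=0$:

$$\mathbb E\big[u_F^\top(N_F)^{-1}u_F\big]=u^\top(I+N)^{-1}u\le\|u\|^2.\tag{8}$$

Fix $\mu$. Let $F=\{i:0<\alpha_i^\mu<c_i\}$ be the set of *free* coordinates, let $U=\{i:0<\alpha_i^\mu<1\}$, and let $n^\mu=A\alpha^\mu-b$.

**Lemma 1** *Conditionally on $\alpha^\mu$, the following hold.*

1. *$F\sim\mathrm{DPP}(W^{1/2}A_UW^{1/2})$ for a diagonal matrix $0\prec W\preceq\sigma^{-2}I$.*
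2. *We can write $n_i^\mu=\zeta_i\mathbb 1[i\notin F]$, where the $\zeta_i$ are independent of each other and of $F$, and have densities bounded by $1/\sigma$.*

*Proof* Write $\alpha=\alpha^\mu$ and $h=A\alpha$, and let $\rho_i$ be the density of $b_i$. Both noise distributions satisfy

$$\rho_i(t)\le\min\{\mathbb P[b_i<t],\,\mathbb P[b_i>t]\}/\sigma.\tag{9}$$

Call $i$ a *tie* if $\alpha_i\in\{0,c_i\}$ and $b_i=h_i$. Minimizing Eq. 2 over the other coordinates leaves a differentiable convex function of $\alpha_i$, minus $b_i\alpha_i$. Given all other random variables, a tie therefore occurs for at most two values of $b_i$. So almost surely every coordinate has one of four types:

* $\alpha_i=0$ and $b_i<h_i$;
* $\alpha_i=c_i=1$ and $b_i>h_i$;
* $\alpha_i=c_i<1$ and $b_i>h_i$;
* $0<\alpha_i<c_i$ and $b_i=h_i$.

These conditions are also sufficient for optimality.

Fix the types. The map $\alpha_U\mapsto(b_F,c_{U\setminus F})=(h_F,\alpha_{U\setminus F})$ is affine and block triangular, with determinant $\det A_F$. Change variables and integrate out the remaining weights. The joint density of the types, $\alpha_U$ and $(b_i)_{i\notin F}$ is

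$$\det A_F\prod_{i\in F}(1-\sigma\alpha_i)\rho_i(h_i)\prod_{i\in U\setminus F}\sigma\rho_i(b_i)\mathbb 1_{b_i>h_i}\prod_{\alpha_i=1}(1-\sigma)\rho_i(b_i)\mathbb 1_{b_i>h_i}\prod_{\alpha_i=0}\rho_i(b_i)\mathbb 1_{b_i<h_i}.$$

Integrating over the $b_i$ gives the first claim, with
$$W_{ii}=\frac{(1-\sigma\alpha_i)\rho_i(h_i)}{\sigma\int_{h_i}^\infty\rho_i}\le\sigma^{-2}.$$
Given $\alpha$ and $F$, the remaining $b_i$ are independent. Each has its original law conditioned on a half-line that depends only on $\alpha$. By Eq. 9 the conditional density is at most $1/\sigma$. Set $\zeta_i=h_i-b_i$ for $i\notin F$, and use independent draws from the same conditional laws for $i\in F$. □

A first consequence is that halving $\mu$ changes the solution very little.

**Lemma 2** *The quantity $\|\alpha^\mu\|^2-\|\alpha^{2\mu}\|^2$ is non-negative and has mean at most $2\mu m/\sigma^2$.*

*Proof* By strong convexity, $t\mapsto\alpha^t$ is locally Lipschitz. By Fubini's theorem, almost surely there are no ties for almost every $t$. At such a $t$ the types are locally constant. Differentiating $((L+tI)\alpha^t)_F=b_F$ gives
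$$\tfrac{d}{dt}\|\alpha^t\|^2=-2(\alpha_F^t)^\top\big((L+tI)_F\big)^{-1}\alpha_F^t .$$
By Lemma 1 and Eq. 8, the quadratic form has conditional mean at most $\sum_iW_{ii}(\alpha_i^t)^2\le m/\sigma^2$. Integrate over $[\mu,2\mu]$. □

### 3.2 A pivoting lemma

The next lemma is a deterministic relative of adaptive column sampling [5, 6]. A *move of strength $\beta\in[0,1]$ at $i$* replaces a positive semidefinite matrix $N$ by $N-\beta N_{\cdot i}N_{i\cdot}/N_{ii}$, and then deletes row and column $i$.

**Lemma 3** *Let $N\succeq0$ have order at most $m$, with $\|N\|\le\Lambda$ and $\operatorname{tr}N(I+N)^{-1}\le a$, where $a\ge1$ and $\Lambda\ge2$. There is a rule for choosing the next index from the current matrix with the following property. Whatever the strengths, at most $O(a\log m\log\Lambda/\beta_0)$ moves of strength at least $\beta_0$ occur before the norm is at most $1$.*

*Proof* For an orthogonal projection $P$, a matrix $\Sigma\succeq0$ and an integer $j\ge1$, Jensen's inequality in an eigenbasis of $P\Sigma P$ gives

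$$\operatorname{tr}(P\Sigma P)^j\le\operatorname{tr}P\Sigma^jP.\tag{10}$$

Let $j=\lceil\log_2m\rceil+1$ and $\Phi=\operatorname{tr}N^j$. Write $N=YY^\top$. A move of strength one projects the rows of $Y$ orthogonally to row $i$. By Eq. 10 with $\Sigma=Y^\top Y$, it lowers $\Phi$ by at least $(N^{j+1})_{ii}/N_{ii}$. Since $\Phi$ is convex in $N$, a move of strength $\beta$ lowers it by at least $\beta$ times as much.

Choose $i$ to maximize this ratio, which is then at least $\operatorname{tr}N^{j+1}/\operatorname{tr}N$. The power mean inequality gives
$$\operatorname{tr}N^{j+1}\ge m^{-1/j}\Phi^{1+1/j}\ge\Phi\|N\|/2 .$$
No move increases $\operatorname{tr}N(I+N)^{-1}$, so $\operatorname{tr}N\le2a\|N\|$ while $\|N\|>1$. Each move therefore multiplies $\Phi$ by at most $1-\beta/(4a)$. Initially $\Phi\le m\Lambda^j$, and $\Phi>1$ as long as $\|N\|>1$. □

### 3.3 Localization

For a state $(\alpha,v)$, put $\Delta=\alpha-\alpha^\mu$. Then $n=n^\mu+A\Delta-v$. Optimality gives $\langle n^\mu,\Delta\rangle\ge0$, and Eq. 3 gives $-\langle n,\Delta\rangle=\sum_i|n_i||\Delta_i|$. Hence

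$$\|\Delta\|_A^2+\sum_i|n_i||\Delta_i|+\|v\|^2\le\mathcal E.\tag{11}$$

The following theorem is the main step. It holds for all accurate states at once, so it applies to states that the algorithm reaches after seeing the noise.

**Theorem 2** *Fix $\mu\in[\epsilon/4,1]$ and $R^2=Q_0m\mu^2$ with $1\le Q_0\lesssim1$. There is a $Q\lesssim1$ such that, with probability at least $1-10\kappa^{-4}$, the matrix $H$ of every state with $\mathcal E\le R^2$ dominates a $Q$-graded matrix.*

*Proof* Condition on $\alpha^\mu$. Write $A=ZZ^\top$, with rows $z_i$ satisfying $\|z_i\|^2\le C+1$. Let $\mathbf e_i$ denote the standard basis vectors. By Eq. 11, the shift $r=n-n^\mu$ has the form

$$r_i=\big\langle(z_i,\mathbf e_i),\,(Z^\top\Delta,-v)\big\rangle,\qquad\|(Z^\top\Delta,-v)\|\le R.\tag{12}$$

We verify the conditions of Eq. 7 for $M=H$.

*Step 1: small $k$.* We claim that $H\gtrsim m^{-3/2}I$. Since $\chi(k/m)\le m^{-3/2}$ for $k\le\sqrt m$, this settles those $k$ with $B_k=\emptyset$.

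Let $Q_1$ be a large power of $\kappa$. As $H\succeq\mu I$, we may assume $\mu<m^{-3/2}/Q_1$, so that $R\le\sqrt{Q_0}/(Q_1m)$. It is likely that
$$\min_i|\zeta_i|\gtrsim1/m,\qquad\sum_i\zeta_i^{-2}\lesssim m^2,\qquad\operatorname{tr}(A_F)^{-1}\lesssim m .$$
The first bound follows from the density bound in Lemma 1. The second follows from the first and $\mathbb E\min\{\zeta_i^{-2},t^{-2}\}\le4/(\sigma t)$. The third follows from Eq. 8.

For $Q_1$ large enough, Eq. 12 gives $|n_i|\ge|\zeta_i|/2$ for all $i\notin F$. Thus $\sum_{i\notin F}1/\psi(|n_i|)\lesssim1$. By Cauchy–Schwarz, every $u\in\mathbb R^m$ satisfies
$$\Big\|\sum_{i\in F}u_iz_i\Big\|\le\|Z^\top u\|+\Big\|\sum_{i\notin F}u_iz_i\Big\|\lesssim\|u\|_H .$$
Since $A_F\gtrsim I/m$, and $|n_i|\gtrsim1/m$ outside $F$, we obtain $H\gtrsim I/m$. This proves the claim.

Now fix $k>\sqrt m$ and put
$$\theta=m/k,\qquad a=m/\theta^2\ge1,\qquad x=\sigma/(8\theta^2),\qquad\tau=1/\chi(1/\theta)=\theta^2\min\{\theta^2,\sqrt m\}.$$
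If $\mu\ge1/\tau$, take $B_k=\emptyset$. Otherwise, since $\theta\le\sqrt m$,

$$R^2\lesssim m/\tau^2\le m\theta^{-6}.\tag{13}$$

*Step 2: discretizing the shifts.* We use the perceptron argument for covering numbers [25]. Approximate the vector $(Z^\top\Delta,-v)$ in Eq. 12, starting from zero. Whenever some $r_i$ is missed by more than $x$, add $\pm x(z_i,\mathbf e_i)/(C+2)$ with the appropriate sign. Each addition lowers the squared distance by at least $x^2/(C+2)$.

So there is a fixed set $\mathcal N$ that approximates every possible shift within $x$ in the maximum norm, and by Eq. 13, $\ln|\mathcal N|\lesssim R^2/x^2\lesssim a$. Put $t=\ln|\mathcal N|+7\ln\kappa\lesssim a$.

For $r\in\mathcal N$ define
$$\omega_i=\max\{0,|\zeta_i+r_i|-x\},\qquad\gamma_i=\psi(\omega_i),\qquad H_r=A+\sum_{i\notin F}\gamma_i\mathbf e_i\mathbf e_i^\top .$$
Every $H$ in the theorem dominates some $H_r$, so it suffices to treat these matrices.

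*Step 3: removing the large eigenvalues.* Apply Lemma 3 to $W^{1/2}A_UW^{1/2}/\theta$, whose trace is $\lesssim k$. At each chosen index $i$, reveal whether $i\in F$. If it is, use strength one and add $i$ to a set $T$. If it is not, use strength zero. The process ends with $|T|\lesssim k$ and a set $V$ of unrevealed indices.

Let $\bar z_i$ be the projection of $z_i$ orthogonally to the span of $\{z_j:j\in T\}$, and let $\bar A$ be the Gram matrix of the $\bar z_i$. Given the revealed information,
$$F\setminus T\sim\mathrm{DPP}(N),\qquad N=W_V^{1/2}\bar A_VW_V^{1/2},\qquad\|N\|\le\theta .$$

*Step 4: writing the free set as a random thinning.* Let $p=1/(4\theta)$ and $N'=N\big((1-p)I-pN\big)^{-1}$. Then
$$N\preceq N'\preceq2N,\qquad(1-p)\,N'(I+N')^{-1}=N(I+N)^{-1}.$$
Comparing inclusion probabilities, we may generate $F\setminus T$ by drawing $F'\sim\mathrm{DPP}(N')$ and deleting each element independently with probability $p$. By Eq. 8, $\mathbb E\operatorname{tr}(\bar A_{F'})^{-1}\le2m/\sigma^2$. So it is likely that

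$$\operatorname{tr}(\bar A_{F'})^{-1}\lesssim m.\tag{14}$$

Steps 3 and 4 do not depend on $r$. Fix such an $F'$ and a vector $r\in\mathcal N$.

*Step 5: before the deletions there are few flat directions.* Reveal $\zeta_i$ for $i\notin T\cup F'$, and put
$$H'=A+\sum_{i\notin T\cup F'}\gamma_i\mathbf e_i\mathbf e_i^\top,\qquad X=(H'^{-1})_{F'} .$$
Split these indices into $J=\{i:\omega_i<x\}$ and the remainder $G$.

For $s\ge x$ we have $\mathbb P[\omega_i<s]\le4s/\sigma$, and $t\lesssim ms$. Apply Chernoff's bound at $s=x,2x,4x,\dots$, up to $1$. Except with probability $\kappa e^{-t}$, each count $|\{i:\omega_i<s\}|$ is $\lesssim ms$. In that case
$$|J|\lesssim a,\qquad\sum_{i\in G}\frac1{\gamma_i}\le\min\Big\{1,\frac{R^2}x\Big\}\sum_{i\in G}\frac1{\omega_i}\lesssim m\min\{1,R^2\theta^2\}.$$

Let $\Sigma=\sum_{i\in G}\bar z_i\bar z_i^\top/\gamma_i$. Let $P$ project orthogonally to the top $\lceil a\rceil$ eigenvectors of $\Sigma$ and to all $\bar z_i$ with $i\in J$. The kernel of $P$ has dimension $a'\lesssim a$, and
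$$\Lambda:=\|P\Sigma P\|\le\operatorname{tr}\Sigma/a\lesssim\theta^2\min\{1,R^2\theta^2\}.$$
It follows that $1+\Lambda\lesssim\tau/\theta^2$. This is immediate if $\theta^2\le\sqrt m$. Otherwise Eq. 13 gives $R^2\lesssim\theta^{-4}$, so $\Lambda\lesssim1$.

For every $u\in\mathbb R^m$,
$$\Big\|P\sum_{i\in F'}u_i\bar z_i\Big\|\le\|Z^\top u\|+\Big(\Lambda\sum_{i\in G}\gamma_iu_i^2\Big)^{1/2}\le\sqrt{1+\Lambda}\,\|u\|_{H'} .$$
Minimize the right-hand side over the coordinates outside $F'$. This shows that $(1+\Lambda)X^{-1}$ dominates $\bar A_{F'}$ minus a matrix of rank at most $a'$. By interlacing, the eigenvalues of $X$ after the largest $a'$ sum to at most $(1+\Lambda)\operatorname{tr}(\bar A_{F'})^{-1}$. With Eq. 14 we conclude that

$$\operatorname{tr}X(\tau I+X)^{-1}\lesssim a'+(1+\Lambda)m/\tau\lesssim a.\tag{15}$$

*Step 6: the deletions remove the flat directions that are spread out.* This step is in the spirit of the pinning lemma [15]. Apply Lemma 3 to $X/\tau$, using Eq. 15 and $\|X\|\le1/\mu$. At each chosen $i\in F'$, reveal $\zeta_i$ and whether $i$ was deleted.

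Call $i$ a *success* if it was deleted and $\omega_i\ge\sigma/8$. Since $x\le\sigma/8$, each index succeeds with conditional probability at least $p/2=1/(8\theta)$.

On a failure, use strength zero. On a success, add $\gamma_i\mathbf e_i\mathbf e_i^\top$ to $H'$. By the Sherman–Morrison formula, this acts on the current $X$ as a move of strength $X_{ii}/(X_{ii}+1/\gamma_i)$. The strength is $\gtrsim1$, because $X_{ii}\ge1/H'_{ii}=1/A_{ii}$ before the addition.

By Lemma 3 there are $\lesssim a$ successes. By Chernoff's bound, except with probability $e^{-t}$, the number of indices chosen is $\lesssim\theta(a+t)\lesssim k$.

Let $V'$ consist of the indices of $F'$ that were never chosen. The final $H'$ satisfies $H'\preceq H_r$ and $(H'^{-1})_{V'}\preceq\tau I$. The second inequality is equivalent to $H'\succeq I_{V'}/\tau$. We also have $H_r\succeq xI_G$ and $x\gtrsim1/\tau$. Therefore $H_r\gtrsim I_{V'\cup G}/\tau$.

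The complement of $V'\cup G$ consists of $T$, $J$ and the chosen indices, so it has size $\lesssim k$. This is Eq. 7. A union bound over $r\in\mathcal N$ and the at most $\kappa$ values of $k$ completes the proof. □

### 3.4 The subroutines

Let $\mathcal T=m^2$ in case (a) of Theorem 1, and $\mathcal T=d\,m^{5/4}$ in case (b). Every Hessian below is $L$ plus a diagonal matrix, possibly after a diagonal rescaling.

**Lemma 4** *An epoch of Sect. 2.2 keeps $x$ feasible, halves $q(x)-\min q$ in expectation, and has expected cost $\lesssim\mathcal T$.*

*Proof* We have $\beta\le\pi_i$. By induction, $x_i=(\beta/\pi_i)s_i+(1-\beta/\pi_i)\bar s_i$, where $\bar s$ starts at $s$ and is updated to $(1-\beta)\bar s+\beta s$. Hence $x$ is feasible.

Let $x^\star$ be the minimizer and $\Pi=\operatorname{diag}(\pi)$. Let $\hat s$ be the vector obtained by applying the update of Eq. 5 to every coordinate of $s$. Since $\nu\beta^2/\pi_i^2=D_{ii}$,
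$$\mathbb E\,q(x^+)\le q(\tilde x)+\beta\langle\nabla q(\tilde x),\hat s-s\rangle+\tfrac12\|\hat s-s\|_{\Pi D}^2 .$$
The vector $\hat s$ minimizes the right-hand side over the box. That side is therefore at most
$$q(\tilde x)+\beta\langle\nabla q(\tilde x),x^\star-s\rangle+\tfrac12\|x^\star-s\|_{\Pi D}^2-\tfrac12\|x^\star-\hat s\|_{\Pi D}^2 .$$
By convexity, the first two terms sum to at most $(1-\beta)q(x)+\beta q(x^\star)$. The last two equal $\frac12\|x^\star-s\|_D^2-\frac12\mathbb E\|x^\star-s^+\|_D^2$.

Thus each step lowers $q(x)-q(x^\star)+\frac12\|x^\star-s\|_D^2$ by at least $\beta(q(x)-q(x^\star))$ in expectation. Since $M\succeq D$, this potential starts at no more than twice the initial gap. Averaging over $\lceil4/\beta\rceil$ steps proves the halving.

As in [9], store $x=s+(1-\beta)^ju$ after $j$ steps. A step then changes one coordinate of $s$ and of $u$, and needs one coordinate of $Ms$ and of $Mu$. Order the coordinates so that $D_{ii}$ is non-decreasing. The expected number of steps at coordinate $i$ is at most $4\sqrt{\nu/D_{ii}}\lesssim\chi(i/m)^{-1/2}$.

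In case (a), maintain the partial sums $\sum_{l>i}M_{il}s_l$ for every $i$, and likewise for $u$. Evaluating $(Ms)_i$ costs $O(i)$, and a change in $s_i$ affects only $i-1$ partial sums. A step at $i$ therefore costs $O(i)$. The total is $\lesssim m^2+\sum_ii\,(m/i)^2\lesssim m^2$.

In case (b), maintain the corresponding linear combinations of the examples. A step costs $O(d)$, and the total is $\lesssim d\sum_i m^{1/4}(m/i)\lesssim d\,m^{5/4}$. □

Repeating epochs, we reach accuracy $\exp(-\kappa^{O(1)})$, with an equally small failure probability, at expected cost $\lesssim\mathcal T$.

**Lemma 5** *Suppose that $H$ dominates some $Q$-graded matrix, where $Q\lesssim1$ is known, and that $\ln\|H\|\lesssim1$. Then the procedure of Sect. 2.3 finds a graded $D\preceq H$ at expected cost $\lesssim\mathcal T$. Its failure probability can be made smaller than any fixed power of $1/\kappa$.*

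*Proof* Fix $M=H+tI$ and $k$, and assume for now that we can solve systems in $M$. Put $\tau=Q/\chi(k/m)$. By hypothesis, there is a set $B$ of fewer than $k$ indices with $(M^{-1})_{[m]\setminus B}\preceq\tau I$.

Consider a round, with $N=(M^{-1})_V$ and $\Phi=\operatorname{tr}N^{2\ell_0}$. Suppose that $\|N\|\ge8\tau$. If $u$ is a unit eigenvector with eigenvalue $s$, then
$$s^2\|u_{V\setminus B}\|^2=\|(Nu)_{V\setminus B}\|^2\le\tau\,u^\top Nu=\tau s .$$
So eigenvectors with $s\ge4\tau$ have at least three quarters of their squared norm on $B$. The other eigenvalues contribute at most $m(4\tau)^{2\ell_0}\le\Phi/4$ to $\Phi$. Hence $\sum_{i\in B\cap V}(N^{2\ell_0})_{ii}\ge\Phi/2$.

For a standard Gaussian vector $u$, the variable $(N^{\ell_0}u)_i$ is Gaussian with variance $(N^{2\ell_0})_{ii}$. With $\kappa^{O(1)}$ samples we estimate all these variances to relative error $1/2$. Solving the systems to accuracy $\exp(-\kappa^{O(1)})$ adds an error of at most $\Phi/(100m)$ to each.

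The $k$ largest estimates therefore correspond to diagonal entries summing to at least $\Phi/7$. By Eq. 10, removing them multiplies $\Phi$ by at most $6/7$. Initially $\Phi\le m\mu^{-2\ell_0}$, so after $O(\kappa^2)$ rounds $\|N\|<8\tau$. This gives Eq. 7. The hypothesis also gives $M\succeq\chi(1/m)I/Q$. We obtain a $Q'$-graded matrix below $M$, where $Q'\lesssim1$ does not depend on $t$.

It remains to supply the solver. For $t=1$ we have $I\preceq M$. For smaller $t$, half of the previous output is a $2Q'$-graded matrix $D\preceq M$. Write $M=L+\Gamma$ with $\Gamma$ diagonal, and scale on both sides by $(I+\Gamma)^{-1/2}$. The scaled matrix has diagonal at most $C+1$. It dominates $D/2$, because $M\succeq(D+\Gamma)/2$ and $D\preceq I$. So Lemma 4 applies.

Finally, $H\succeq(H+tI)/2$ once $t\le\mu$, so we return half of the last output. □

### 3.5 Proof of Theorem 1

There are at most $\kappa$ values of $\mu$, all larger than $\epsilon/4$. It is likely that $\|b\|_\infty\lesssim m$, so all initial gaps and matrix norms have logarithm $\lesssim1$. For $\mu=1$ the Hessian dominates $I$, and Lemma 4 with Eq. 6 provides the initial state, with $v=e$.

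Suppose that $(\alpha,v')$ is a state for $2\mu$ with error at most $\eta\le\mu^4$. Then $(\alpha,v'-\mu\alpha)$ is a state for $\mu$, since $n$ is unchanged. By Eq. 11, $\|v'\|\le\mu^2$ and $\|\alpha-\alpha^{2\mu}\|\le\mu^{3/2}$. Using $2\langle\alpha,\alpha^\mu-\alpha\rangle\le\|\alpha^\mu\|^2-\|\alpha\|^2$, the new error is at most
$$\tfrac\mu2\big(\|\alpha^\mu\|^2-\|\alpha^{2\mu}\|^2\big)+O(m\mu^2).$$
By Lemma 2, it is likely that this is at most $R^2$, for a suitable $Q_0\lesssim1$.

Now consider an inner iteration with $\mathcal E\le R^2$. Theorem 2 and Lemma 5 provide a graded $D\preceq H$. The proximal subproblem has Hessian at least $D/4$, so Lemma 4 solves it. By the sign property of the residual, $(\alpha^+,v^+)$ is a state.

Since $|\Delta_i|\le1$, Eq. 11 gives
$$\|\Delta\|_D^2\le\|\Delta\|_H^2\le\mathcal E+\mathcal E^2/R^2\le2\mathcal E .$$
Put $s=\alpha-\alpha^+$, so that $v^+=Ds/4+e$. We have
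$$\langle Ds/4,\Delta-s\rangle\le\tfrac18\big(\|\Delta\|_D^2-\|s\|_D^2\big),\qquad\|v^+\|^2\le\tfrac18\|s\|_D^2+2\|e\|^2 .$$
Therefore
$$\mathcal E^+\le\tfrac18\|\Delta\|_D^2+\sqrt m\,\|e\|+2\|e\|^2\le\mathcal E/4+\eta/2 .$$
The error stays below $R^2$, and it is at most $\eta$ when the inner loop ends.

At termination, let $r=b-L\alpha=-n+\mu\alpha-v$. Weak duality gives
$$m\big(f(\mathbf w(\alpha))-\min f\big)\le\sum_i\big(c_i\max\{0,r_i\}-\alpha_ir_i\big).$$
The $i$-th term is a 1-Lipschitz function of $r_i$, and by Eq. 3 it vanishes at $-n_i$. The suboptimality is thus at most $\mu+\|v\|\le\epsilon/2+\sqrt\eta\le\epsilon$.

The events concerning the perturbation fail with total probability below $\delta/2$. There are $\kappa^{O(1)}$ subroutine calls, each of expected cost $\lesssim\mathcal T$, and their total failure probability can be made at most $\delta/4$. We stop the algorithm at $4/\delta$ times the bound on its expected cost, which adds at most $\delta/4$. □

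## 4 Optimality and the role of the noise

The exponent in Theorem 1(a) cannot be lowered for black-box kernels. The argument hides a duplicated example, much as the lower bounds of [4] hide blocks of them.

**Proposition 1** *Let $C=2$, $\sigma=1/200$, $\epsilon=1/(400m)$ and $\bar b_i=y_i=1$. Suppose that an algorithm sees the kernel only through its entries, and for every kernel outputs the expansion coefficients of an $\epsilon$-accurate solution with probability at least $0.9$. Then it needs $\Omega(m^2)$ kernel evaluations in the worst case.*

*Proof* Compare the identity kernel matrix with the matrix in which one uniformly random pair $i,j$ has $\phi(\mathbf x_i)=\phi(\mathbf x_j)$. With probability at least $0.98$, we have $c_i=c_j=1$ and $b_i,b_j\in[0.9,1.1]$. The optimal coefficients of the two examples then sum to $b_i+b_j$ for the first kernel, and to $\max\{b_i,b_j\}$ for the second.

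By strong convexity, an $\epsilon$-accurate solution is within distance $0.1$ of the optimum. Its two coefficients sum to more than $1.6$ in the first case and at most $1.2$ in the second. The algorithm must therefore query the hidden pair with constant probability. □

Removing the noise altogether would have consequences beyond SVMs. Take $C=1$, $y_i=c_i=1$, a positive definite kernel matrix $K$, and $b=\frac12K\mathbf 1+tu$. For small $t$, the dual solution is $\frac12\mathbf 1+tK^{-1}u$. A noiseless version of Theorem 1(a) for arbitrary targets would thus solve positive definite systems of polynomial condition number in $\tilde O(m^2)$ operations. No such algorithm is known.

## 5 Conclusions

Once the target margins and a small fraction of the weights are randomized, a kernel SVM with $\lambda$ of order $1/m$ can be solved to high accuracy in time nearly linear in the size of its kernel matrix. The random weights make the free support vectors a determinantal process. After conditioning on a few of them, this process is a random thinning of a larger one, and thinning removes every flat direction that is spread over many examples.

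The result has limits. It concerns a new algorithm with large polynomial factors in $\kappa$, and we make no claim about its practical speed or about existing decomposition solvers. It does not cover an unregularized bias. We do not know whether perturbing the margins alone suffices, or whether the exponent $5/4$ for sparse linear problems can be reduced to $1$.
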